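\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{A Short Convergence Proof for the Chambolle--Pock Method\\
with Mismatched Adjoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lorenz and Schneppe showed that the Chambolle--Pock method for strongly
convex-concave saddle point problems still converges linearly when the
adjoint $A^*$ of the coupling operator is replaced by a nearby operator
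$V^*$.

We give a short, elementary proof of their theorem, with the same stepsizes
and the same rate. The idea is to measure the primal error at the
extrapolated point. The mismatch then contributes a single inner product,
which strong convexity absorbs, and the descent inequality follows by
completing a square. The same argument weakens their condition
$\norm{A-V}^2<\frac12\gamma_G\gamma_{F^*}$ on the moduli of strong convexity
to $\norm{A-V}^2<4\gamma_G\gamma_{F^*}$, where the constant $4$ is optimal.
\end{abstract}

\section{Introduction}

Many variational models for inverse problems ask for a minimizer of
$F(Ax)+G(x)$, where $A\colon X\to Y$ is a bounded linear operator between
real Hilbert spaces. A standard way to compute one is to apply the method of
Chambolle and Pock~\cite{CP11} to the saddle point problem
\[
  \min_{x\in X}\max_{y\in Y}\; G(x)+\scp{Ax}{y}-F^*(y).
\]
The method needs both $A$ and $A^*$. In tomography, however, the implemented
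backprojection is often the adjoint of a different bounded linear operator
$V\colon X\to Y$, see~\cite{ZG}. With stepsizes $\tau,\sigma>0$ and an
extrapolation parameter $\omega>0$, the iteration that is actually run is
\begin{equation}\label{eq:it}
\begin{split}
  x^{i+1}      &=\prox_{\tau G}(x^i-\tau V^*y^i),\\
  \bar x^{i+1} &=(1+\omega)x^{i+1}-\omega x^i,\\
  y^{i+1}      &=\prox_{\sigma F^*}(y^i+\sigma A\bar x^{i+1}).
\end{split}
\end{equation}

Let $G$ and $F^*$ be strongly convex with moduli $\gamma_G$ and
$\gamma_{F^*}$. The main theorem of Lorenz and
Schneppe~\cite[Theorem~3.1]{LS} gives conditions under which the squared
distance from $(x^N,y^N)$ to a fixed point of~\eqref{eq:it} is
$\bigO(\omega^N)$. Its explicit form~\cite[Theorem~3.2]{LS} provides
stepsizes whenever $\gamma_G\gamma_{F^*}>2\norm{A-V}^2$. Their proof rewrites
\eqref{eq:it} as a preconditioned proximal point method~\cite{HY} and applies
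an abstract descent theorem based on Valkonen's testing technique~\cite{Val}.
Five intermediate results are needed to bring that theorem to bear. We know
of no other proof for this iteration. The later
papers~\cite{CCPS,CPR,PR} treat a mismatch inside a term that is handled by a
forward step, rather than in the primal-dual coupling. Naldi and
Schneppe~\cite{NS} analyze a mismatched Douglas--Rachford method. They show
that the underlying inclusion, which also describes the fixed points
of~\eqref{eq:it}, is uniquely solvable if
$\norm{A-V}^2<4\gamma_G\gamma_{F^*}$. A variant of~\cite[Example~2.4]{NS}
shows that no general convergence theorem can go beyond this bound.

\begin{example}[Too large a mismatch]\label{ex:sharp}
Let $X=Y=\RR$, $G(x)=\gamma_Gx^2/2$, $F^*(y)=\gamma_{F^*}y^2/2$ and $A=-V=a$,
where $\norm{A-V}^2=4a^2\ge4\gamma_G\gamma_{F^*}$. Then~\eqref{eq:it} is
linear, and it has a nonzero solution $(x^i,y^i)=\lambda^i(x^0,y^0)$ for
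every real root $\lambda$ of
\[
  \chi(\lambda)=\bigl((1+\tau\gamma_G)\lambda-1\bigr)
  \bigl((1+\sigma\gamma_{F^*})\lambda-1\bigr)
  -\tau\sigma a^2\bigl((1+\omega)\lambda-\omega\bigr).
\]
Since $\chi(1)=\tau\sigma(\gamma_G\gamma_{F^*}-a^2)\le0$, there is a root
$\lambda\ge1$. So for every choice of $\tau,\sigma,\omega$, some sequence of
iterates fails to approach the fixed point $(0,0)$. This sequence is
unbounded if $a^2>\gamma_G\gamma_{F^*}$.
\end{example}

In this paper we shorten the proof by changing the quantity that is
estimated. The analysis in~\cite{LS} follows $x^{i+1}$, although $A$ is
applied to $\bar x^{i+1}$. This creates an extra mismatch term containing
$(A-V)(x^{i+1}-x^i)$, which has to be paid for with slack in the stepsize
bound. Three auxiliary parameters $\epsilon,\delta,\kappa$ are used to
balance the resulting estimates. We instead extrapolate the whole primal
optimality condition and follow $\bar x^{i+1}$. The extra term never arises,
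and the bounds on the mismatch and on the stepsizes are each used once,
independently of one another. The proof needs only the characterization of
the proximal map and the strong monotonicity of the subdifferentials. It also
covers stepsizes that are asserted in~\cite[Theorem~3.2]{LS} but are not
reached by the derivation given there.

Several ingredients have precedents. Two consecutive optimality conditions
are combined to control an extrapolated point in the analysis of reflected
gradient methods by Malitsky~\cite{Mal} and by Cevher and V\~u~\cite{CV}. For
$V=A$, a Lyapunov function involving consecutive iterates appears
in~\cite{BUG}, and the use of $\omega$ as contraction factor under the bound
$\omega\tau\sigma\norm{A}^2\le1$ appears in~\cite{CP16}. Spending part of the
strong convexity on the mismatch is an idea of~\cite{LS}, which we use in the
sharp form found in~\cite{NS}.

Section~\ref{sec:prelim} contains the only lemma we need.
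Section~\ref{sec:rates} proves linear convergence and deduces the statements
of~\cite{LS}. Section~\ref{sec:example} compares the stepsize rules on an
example, and Section~\ref{sec:concl} closes the paper.

From now on $G\colon X\to\RR\cup\{\infty\}$ and
$F^*\colon Y\to\RR\cup\{\infty\}$ are proper and lower semicontinuous, and
$G-\frac{\gamma_G}2\norm{\cdot}^2$ and
$F^*-\frac{\gamma_{F^*}}2\norm{\cdot}^2$ are convex, with
$\gamma_G,\gamma_{F^*}>0$. In particular, $\partial G-\gamma_GI$ and
$\partial F^*-\gamma_{F^*}I$ are monotone. We write $u^i=(x^i,y^i)$ for the
iterates of~\eqref{eq:it} from an arbitrary starting point
$u^0\in X\times Y$.

\section{Preliminaries}\label{sec:prelim}

As in~\cite{LS}, we suppose that a fixed point $\hat u=(\hat x,\hat y)$
of~\eqref{eq:it} is given. Its existence is addressed in
Corollary~\ref{cor:sharp}.

\subsection{Subdifferential reformulation}\label{sec:reform}

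Since $v=\prox_f(x)$ is equivalent to $x-v\in\partial f(v)$, the two proximal
steps in~\eqref{eq:it} say that
\begin{align}
  p^{i+1}:=\tfrac1\tau(x^i-x^{i+1})-V^*y^i&\in\partial G(x^{i+1}),
  \label{eq:p}\\
  \tfrac1\sigma(y^i-y^{i+1})+A\bar x^{i+1}&\in\partial F^*(y^{i+1}).
  \label{eq:q}
\end{align}
Thus fixed points are characterized by
\begin{equation}\label{eq:fix}
  -V^*\hat y\in\partial G(\hat x),\qquad A\hat x\in\partial F^*(\hat y).
\end{equation}
The differences $u^i-\hat u$ satisfy \eqref{eq:p} and~\eqref{eq:q} for the
functions $G(\hat x+\cdot)+\scp{V^*\hat y}{\cdot}$ and
$F^*(\hat y+\cdot)-\scp{A\hat x}{\cdot}$, which have the same moduli of
strong convexity. In estimating $u^i-\hat u$ we may therefore assume that
\begin{equation}\label{eq:zero}
  \hat u=0,\qquad 0\in\partial G(0),\qquad 0\in\partial F^*(0).
\end{equation}

\subsection{Monotonicity at the extrapolated point}

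The extrapolated subgradient $\bar p^{i+1}:=(1+\omega)p^{i+1}-\omega p^i$
need not lie in $\partial G(\bar x^{i+1})$. Up to a telescoping term, it
nevertheless obeys the same inequality as an element of that set.

\begin{lemma}\label{lem:extra}
Assume~\eqref{eq:zero}. For $i\ge1$ the numbers
$r_i:=\scp{p^i-\gamma_Gx^i}{x^i}$ are nonnegative, and
\[
  \scp{\bar p^{i+1}}{\bar x^{i+1}}
  \ge\gamma_G\norm{\bar x^{i+1}}^2+r_{i+1}-\omega r_i .
\]
\end{lemma}

\begin{proof}
Put $s^i=p^i-\gamma_Gx^i$. The pairs $(x^i,s^i)$ and $(0,0)$ lie in the graph
of the monotone operator $\partial G-\gamma_GI$. Hence $r_i\ge0$ and
$\scp{s^{i+1}-s^i}{x^{i+1}-x^i}\ge0$ for all $i\ge1$. By bilinearity,
\begin{align*}
  \scp{\bar p^{i+1}-\gamma_G\bar x^{i+1}}{\bar x^{i+1}}
  &=\scp{(1+\omega)s^{i+1}-\omega s^i}{(1+\omega)x^{i+1}-\omega x^i}\\
  &=(1+\omega)r_{i+1}-\omega r_i
    +\omega(1+\omega)\scp{s^{i+1}-s^i}{x^{i+1}-x^i}\\
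  &\ge r_{i+1}-\omega r_i.\qedhere
\end{align*}
\end{proof}

\section{Convergence rates}\label{sec:rates}

We first prove linear convergence under general conditions. The concrete
stepsize rules then follow by substitution.

\begin{theorem}\label{thm:main}
Let $0<\mu_G\le\gamma_G$, $0<\mu_{F^*}\le\gamma_{F^*}$ and $\tau,\sigma>0$
satisfy
\begin{gather}
  \omega^{-1}=1+2\tau\mu_G=1+2\sigma\mu_{F^*},\label{eq:omega}\\
  \norm{A-V}^2\le4(\gamma_G-\mu_G)(\gamma_{F^*}-\mu_{F^*}),\label{eq:mis}\\
  \omega\tau\sigma\norm{V}^2\le1.\label{eq:step}
\end{gather}
If $\hat u$ is a fixed point of~\eqref{eq:it}, then
$\norm{u^N-\hat u}^2=\bigO(\omega^N)$.
\end{theorem}

\begin{proof}
Assume~\eqref{eq:zero}, and let $i\ge1$. Inserting~\eqref{eq:p} for $p^{i+1}$
and $p^i$ into the definition of $\bar p^{i+1}$ gives
\begin{equation}\label{eq:pbar}
  \bar p^{i+1}=\tfrac1\tau(w^i-\bar x^{i+1})-V^*y^i,
  \qquad\text{where}\quad
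  w^i:=\bar x^i-\omega\tau V^*(y^i-y^{i-1}).
\end{equation}
We claim that the sum of nonnegative terms
\[
  L_i:=\tfrac1\tau\norm{w^i}^2+\tfrac1\sigma\norm{y^i}^2+2\omega r_i
\]
satisfies $L_{i+1}\le\omega L_i$.

Write $z=\bar x^{i+1}$, $y=y^{i+1}$ and $d=y^{i+1}-y^i$. We apply
Lemma~\ref{lem:extra} to~\eqref{eq:pbar}, and strong monotonicity of
$\partial F^*$ to~\eqref{eq:q} and $0\in\partial F^*(0)$. This yields
\begin{align*}
  \tfrac1\tau\scp{w^i-z}{z}
  &\ge\gamma_G\norm z^2+\scp{Vz}{y-d}+r_{i+1}-\omega r_i,\\
  \tfrac1\sigma\scp{y^i-y}{y}
  &\ge\gamma_{F^*}\norm y^2-\scp{Az}{y}.
\end{align*}
Add the two inequalities and multiply by $2$. Since
$2\scp{w^i-z}{z}\le\norm{w^i}^2-\norm z^2$ and
$2\scp{y^i-y}{y}=\norm{y^i}^2-\norm y^2-\norm d^2$, we get
\begin{align*}
  L_i\ge{}&\bigl(\tfrac1\tau+2\gamma_G\bigr)\norm z^2
        +\bigl(\tfrac1\sigma+2\gamma_{F^*}\bigr)\norm y^2
        -2\scp{(A-V)z}{y}\\
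       &-2\scp{z}{V^*d}+\tfrac1\sigma\norm d^2+2r_{i+1}.
\end{align*}
By~\eqref{eq:mis} and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:absorb}
  \scp{(A-V)z}{y}
  \le(\gamma_G-\mu_G)\norm z^2+(\gamma_{F^*}-\mu_{F^*})\norm y^2,
\end{equation}
and by~\eqref{eq:step} we have
$\frac1\sigma\norm d^2\ge\omega\tau\norm{V^*d}^2$. With~\eqref{eq:omega} it
follows that
\begin{align*}
  L_i&\ge\tfrac1{\omega\tau}\norm z^2-2\scp{z}{V^*d}+\omega\tau\norm{V^*d}^2
        +\tfrac1{\omega\sigma}\norm y^2+2r_{i+1}\\
     &=\tfrac1{\omega\tau}\norm{z-\omega\tau V^*d}^2
        +\tfrac1{\omega\sigma}\norm y^2+2r_{i+1}
      =\omega^{-1}L_{i+1}.
\end{align*}
This proves the claim, and so $\norm{y^N}^2\le\sigma L_1\omega^{N-1}$ for
$N\ge1$.

The primal iterates inherit this rate. Indeed, $r_{i+1}\ge0$
and~\eqref{eq:p} give, by the Cauchy--Schwarz inequality,
\[
  (1+\tau\gamma_G)\norm{x^{i+1}}\le\norm{x^i}+\tau\norm V\norm{y^i}.
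\]
Thus $a_i=\omega^{-i/2}\norm{x^i}$ satisfies $\rho a_{i+1}\le a_i+C$, with
$\rho=\sqrt\omega\,(1+\tau\gamma_G)$ and a constant $C$. As
$\rho^2>\omega(1+2\tau\mu_G)=1$, induction gives
$a_i\le\max\{a_1,C/(\rho-1)\}$ for all $i\ge1$.
\end{proof}

The main theorem of Lorenz and Schneppe is a special case. In its statement,
a quotient with vanishing denominator is read as $+\infty$, and the
parameters are understood to produce a stepsize $\tau\in(0,\infty)$.

\begin{corollary}[{\cite[Theorem~3.1]{LS}}]\label{cor:LS1}
Let $\mu_G,\mu_{F^*},\epsilon>0$ and $0\le\delta\le\kappa<1$, and set
\[
  \tau=\min\Biggl\{\frac{\delta}{\epsilon\norm{A-V}},
        \sqrt{\frac{(1-\kappa)\mu_{F^*}}{\norm V^2\mu_G}}\Biggr\},\qquad
  \sigma=\frac{\mu_G}{\mu_{F^*}}\tau,\qquad
  \omega=\frac1{1+2\tau\mu_G}.
\]
Suppose that
\begin{equation}\label{eq:LS}
  \gamma_G-\mu_G\ge\frac{\epsilon}{2\omega}\norm{A-V},\qquad
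  \gamma_{F^*}-\mu_{F^*}\ge\frac{1+\omega}{2\epsilon}\norm{A-V}.
\end{equation}
If $\hat u$ is a fixed point of~\eqref{eq:it}, then
$\norm{u^N-\hat u}^2=\bigO(\omega^N)$.
\end{corollary}

\begin{proof}
Condition~\eqref{eq:omega} holds by definition. The
inequalities~\eqref{eq:LS} give $\mu_G\le\gamma_G$ and
$\mu_{F^*}\le\gamma_{F^*}$, and their product implies~\eqref{eq:mis}.
Finally, $\tau\sigma\norm V^2\le1-\kappa$ implies~\eqref{eq:step}.
\end{proof}

Their explicit stepsize rule follows just as quickly, for a wider range of
parameters.

\begin{corollary}\label{cor:LS2}
Let $V\ne0$ and $\gamma_G\gamma_{F^*}\ge\norm{A-V}^2$. For any
$b\in(0,\frac12]$ and $\kappa\in[0,1)$ set
\[
  \tau=\sqrt{\frac{(1-\kappa)\gamma_{F^*}}{2b\norm V^2\gamma_G}},\qquad
  \sigma=2b\frac{\gamma_G}{\gamma_{F^*}}\tau,\qquad
  \omega=\frac1{1+2b\tau\gamma_G}.
\]
If $\hat u$ is a fixed point of~\eqref{eq:it}, then
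$\norm{u^N-\hat u}^2=\bigO(\omega^N)$.
\end{corollary}

\begin{proof}
Take $\mu_G=b\gamma_G$ and $\mu_{F^*}=\gamma_{F^*}/2$.
Then~\eqref{eq:omega} holds, the right-hand side of~\eqref{eq:mis} equals
$2(1-b)\gamma_G\gamma_{F^*}\ge\gamma_G\gamma_{F^*}$, and
$\tau\sigma\norm V^2=1-\kappa\le1$.
\end{proof}

Theorem~3.2 of~\cite{LS} is the case $\gamma_G\gamma_{F^*}>2\norm{A-V}^2$,
$\kappa\in(0,1)$ and
\begin{equation}\label{eq:b}
  b=\min\biggl\{\frac12,\;
  \frac1\kappa\Bigl(\frac12-\frac{\norm{A-V}^2}{\gamma_G\gamma_{F^*}}\Bigr),\;
  \frac{2(1-\kappa)\norm{A-V}^4}{\kappa^2\norm V^2\gamma_G\gamma_{F^*}}
  \biggr\}.
\end{equation}
This number lies in $(0,\frac12]$ whenever $A\neq V$, which is needed there
for $\tau$ to be defined. Corollary~3.3 of~\cite{LS} is contained in the case
$b=\frac12$.

A different choice of $\mu_G$ and $\mu_{F^*}$ covers the whole range left
open by Example~\ref{ex:sharp}.

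\begin{corollary}\label{cor:sharp}
Let $\norm{A-V}^2<4\gamma_G\gamma_{F^*}$ and
$c=1-\norm{A-V}/(2\sqrt{\gamma_G\gamma_{F^*}})$. Choose $\tau,\sigma>0$ with
$\tau\gamma_G=\sigma\gamma_{F^*}$ and $\tau\sigma\norm V^2\le1$, and set
$\omega=(1+2c\tau\gamma_G)^{-1}$. Then~\eqref{eq:it} has exactly one fixed
point $\hat u$, and $\norm{u^N-\hat u}^2=\bigO(\omega^N)$.
\end{corollary}

\begin{proof}
The hypotheses of Theorem~\ref{thm:main} hold with $\mu_G=c\gamma_G$ and
$\mu_{F^*}=c\gamma_{F^*}$. That~\eqref{eq:fix} has exactly one solution
is~\cite[Theorem~2.3]{NS}, and we recall the reason. The solutions are the
zeros of the sum of the maximally monotone operator
$(\partial G-\gamma_GI)\times(\partial F^*-\gamma_{F^*}I)$ and the bounded
linear operator $(x,y)\mapsto(\gamma_Gx+V^*y,\gamma_{F^*}y-Ax)$. The latter
is strongly monotone, because~\eqref{eq:absorb} holds for arbitrary $z$ and
$y$. The sum is therefore maximally monotone and strongly monotone, and such
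an operator has exactly one zero~\cite[Corollaries~25.5 and~23.37]{BC}.
\end{proof}

\section{A numerical example}\label{sec:example}

In~\cite{LS} the explicit rule~\eqref{eq:b} is deduced from the statement in
Corollary~\ref{cor:LS1}. The following computation explains why we did not
take that route. The hypotheses of Corollary~\ref{cor:LS1} give
$\tau\sigma\norm V^2\le1-\delta\le1-\epsilon\tau\norm{A-V}$ and
$\epsilon\ge\norm{A-V}/(2\gamma_{F^*})$. Whatever the auxiliary parameters
are, they force
\begin{equation}\label{eq:nec}
  \tau\sigma\norm V^2+\frac{\tau\norm{A-V}^2}{2\gamma_{F^*}}\le1.
\end{equation}
Now let $X=Y=\RR$, $\gamma_G=\gamma_{F^*}=1$, $V=1$, $A=3/2$ and
$\kappa=0.01$. Then~\eqref{eq:b} gives $b=1/2$, so that
$\tau=\sigma=\sqrt{0.99}$ and $\omega\approx0.501$. The left-hand side
of~\eqref{eq:nec} is $0.99+\sqrt{0.99}/8>1$. Hence these stepsizes are not
covered by~\cite[Theorem~3.1]{LS}. The derivation in~\cite{LS} arranges for
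the first entry of the minimum defining $\tau$ to be the smaller one, whereas
the rule that is then stated uses the second entry.

Corollary~\ref{cor:LS2} shows that the stated rule is nevertheless correct.
For the same data, Corollary~\ref{cor:sharp} allows $\tau=\sigma=1$ and
guarantees the smaller factor $\omega=0.4$.

\section{Conclusion}\label{sec:concl}

Once the primal optimality condition is extrapolated along with the primal
variable, linear convergence of the mismatched Chambolle--Pock method follows
from two monotonicity inequalities and one completed square. This proves the
convergence theorems of~\cite{LS} in full, and it extends them to the optimal
range $\norm{A-V}^2<4\gamma_G\gamma_{F^*}$. We do not claim that the factor
$\omega$ is optimal. Since the estimates never use function values, they
apply unchanged when $\partial G$ and $\partial F^*$ are replaced by
maximally monotone operators that are strongly monotone, and the proximal
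maps by resolvents.

\begin{thebibliography}{99}

\bibitem{BUG}
S.~Banert, M.~Upadhyaya, P.~Giselsson,
The Chambolle--Pock method converges weakly with $\theta>1/2$ and
$\tau\sigma\|L\|^2<4/(1+2\theta)$,
\emph{Optim. Lett.} 20 (2026), 503--520.

\bibitem{BC}
H.~H.~Bauschke, P.~L.~Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces},
2nd ed., Springer, 2017.

\bibitem{CV}
V.~Cevher, B.~C.~V\~u,
A reflected forward-backward splitting method for monotone inclusions
involving Lipschitzian operators, arXiv:1908.05912 (2019).

\bibitem{CP11}
A.~Chambolle, T.~Pock,
A first-order primal-dual algorithm for convex problems with applications to
imaging, \emph{J. Math. Imaging Vision} 40 (2011), 120--145.

\bibitem{CP16}
A.~Chambolle, T.~Pock,
On the ergodic convergence rates of a first-order primal-dual algorithm,
\emph{Math. Program.} 159 (2016), 253--287.

\bibitem{CCPS}
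E.~Chouzenoux, A.~Contreras, J.-C.~Pesquet, M.~Savanier,
Convergence results for primal-dual algorithms in the presence of adjoint
mismatch, \emph{SIAM J. Imaging Sci.} 16 (2023), 1--34.

\bibitem{CPR}
E.~Chouzenoux, J.-C.~Pesquet, F.~Rold\'an,
Solution of mismatched monotone+Lipschitz inclusion problems,
arXiv:2310.06402 (2023).

\bibitem{HY}
B.~He, X.~Yuan,
Convergence analysis of primal-dual algorithms for a saddle-point problem:
from contraction perspective, \emph{SIAM J. Imaging Sci.} 5 (2012), 119--149.

\bibitem{LS}
D.~A.~Lorenz, F.~Schneppe,
Chambolle-Pock's primal-dual method with mismatched adjoint,
\emph{Appl. Math. Optim.} 87 (2023), article 22.
Statements and numbering are quoted from arXiv:2201.04928.

\bibitem{Mal}
Yu.~Malitsky,
Projected reflected gradient methods for monotone variational inequalities,
\emph{SIAM J. Optim.} 25 (2015), 502--520.

\bibitem{NS}
E.~Naldi, F.~Schneppe,
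The influence of an adjoint mismatch on the primal-dual Douglas-Rachford
method, arXiv:2503.24141 (2025).

\bibitem{PR}
J.-C.~Pesquet, F.~Rold\'an,
Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz
inclusions with applications to adjoint mismatch problems,
arXiv:2608.22687 (2026).

\bibitem{Val}
T.~Valkonen,
Testing and non-linear preconditioning of the proximal point method,
\emph{Appl. Math. Optim.} 82 (2020), 591--636.

\bibitem{ZG}
G.~L.~Zeng, G.~T.~Gullberg,
Unmatched projector/backprojector pairs in an iterative reconstruction
algorithm, \emph{IEEE Trans. Med. Imaging} 19 (2000), 548--555.

\end{thebibliography}
\end{document}
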